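# Tight Bounds on the Curse of Multi-Agency in Partially Observable Games with Privileged Information

Claude

*Autonomous unpublished manuscript*

## Abstract

In fully observable Markov games, correlated equilibria can be learned from a number of episodes polynomial in the number of agents. Under partial observability, the known guarantees scale with the number of joint actions or with the number of histories, even when states are revealed during training. We determine when this *curse of multi-agency* can be avoided.

First, we show that observability and information sharing do not avoid it. Learning a coarse correlated equilibrium can take a number of episodes proportional to the number of joint actions, even if all information is shared and the sensor is almost noiseless. We then identify the right exponent for fully sharing games. With $n$ agents, beliefs supported on at most $k$ states, and uncertainty lasting at most $D$ consecutive steps, the sample complexity is $N^{\Theta(1+\min\{n,k,D\})}$, where $N$ bounds the per-agent problem size and the inverse accuracy. Finally, for private observations, we give a polynomial-time algorithm under the deterministic filter condition of Cai, Liu, Oikonomou and Zhang. Without that condition, two hidden states already force exponentially many episodes.

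## 1 Introduction

A game with $n$ agents and $A$ actions per agent has $A^n$ joint actions. A central result of multi-agent reinforcement learning (RL) is that one need not try them all. In fully observable Markov games, approximate correlated equilibria (CE) and coarse correlated equilibria (CCE) can be learned with polynomial dependence on $n$ and $A$ [2, 3, 4, 5].

In practice, agents rarely see the state exactly, and the appropriate model is a partially observable stochastic game (POSG). Here the picture is different. The guarantees for weakly revealing games [6] and for observable games with information sharing [7] scale with the number of joint actions. So do those of Cai, Liu, Oikonomou and Zhang [1], whose learner has *privileged information*: it sees the states during training. Algorithms for extensive-form games [9] avoid joint actions but scale with the number of histories. To our knowledge, the following question has remained open:

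> *Can the curse of multi-agency be broken under partial observability, without paying exponentially in the horizon?*

Our algorithms start from an idea of [1]. Privileged information lets one learn the agents' filter directly, and to preserve an equilibrium the filter need only be accurate under *unilateral* deviations. In [1] this principle selects the states to explore, and every joint action is then sampled at those states. We use it to select joint actions and beliefs as well. An equilibrium with small support has few unilateral deviations, so the filter is needed on a small part of its domain.

**Contributions.** We answer the question in the setting of learning with privileged information (Table 1).

1. The curse is unavoidable in observable, fully sharing games (Theorem 3.1). The bound also holds without privileged information, so the exponential dependence on $n$ in [1, 6, 7] is necessary.
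2. For fully sharing games, we give an algorithm whose exponent matches the lower bound up to a constant factor (Theorem 4.2). It needs no observability assumption.
3. With private observations, the threshold is sharp. If every agent can decode the state, learning takes polynomial time (Theorem 5.2). Uncertainty between two states restores the curse (Theorem 3.3).

| Setting | Earlier guarantees | This paper |
|---|---|---|
| Deterministic filter | Polynomial in joint actions and joint observations [1] | $\mathrm{poly}(N)$ episodes and time |
| Full sharing | Polynomial in joint actions, under observability [1] | $N^{\mathcal O(1+\min\{n,k,D\})}$ episodes |
| Full sharing, almost noiseless sensor | As above | $N^{\Omega(\min\{n,k,D\})}$ episodes needed |
| No sharing, two states | Exponential in the horizon [9] | $2^{\Omega(n)}$ episodes needed |

*Table 1: Summary of results. The parameters are defined in Section 2.*

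### 1.1 Related Work

**Privileged information.** The closest work is [1], which introduced the deterministic filter condition and equilibrium distillation, and developed belief-weighted asymmetric critics and model truncation for this setting. We use versions of all four. Single-agent learning with states revealed in hindsight was studied in [10]. Our almost noiseless sensor is an instance of the perturbed Block MDP model of [11]. Without privileged information, even a single agent with a decodable state can need exponentially many episodes [12], so our upper bounds cannot simply dispense with it.

**Lower bounds with many agents.** Exponential query lower bounds are known for approximate Nash equilibria [13], for exact CE and deterministic algorithms [14], and for *sparse* CCE in Markov games [15]. Approximate CE of normal-form games need only polynomially many randomized queries [16]. Our lower bounds allow randomized learners and place no restriction on the output policy. Testing a hidden random coordinate is a device from [18]. We use it to force the agents to store information in their joint action.

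**Algorithmic tools.** Belief discretization [19, 20], recursive planning from samples in stochastic games [21], and optimism at unknown states [22] are classical. Our outer loop, which grows a set of known states, follows [5]. What we add is a filter that is learned only at the joint actions requested by a query-efficient equilibrium routine.

## 2 Preliminaries

### 2.1 Partially Observable Games (with Privileged Information)

**Model.** A POSG $\mathcal G$ has $n$ agents, horizon $H$ and $S$ states. Each agent has at most $A$ actions and at most $O$ signals. Thus $A$ and $O$ are *individual* sizes.

The first state is drawn from $\mu_1$. At step $h$, signals $o_h=(o_{i,h})_i$ are drawn jointly from $\mathbb O_h(\cdot\mid s_h)$. The agents then choose a joint action $a_h$, agent $i$ receives $r_{i,h}(s_h,a_h)\in[0,1]$, and $s_{h+1}\sim\mathbb T_h(\cdot\mid s_h,a_h)$. The dependence on $a_h$ is arbitrary.

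The history $\tau_{i,h}$ of agent $i$ contains $o_{i,1:h}$ and $\chi_i(a_1),\dots,\chi_i(a_{h-1})$, where $\chi_i$ selects a fixed set of coordinates. It may also contain a fixed selection of the older items $o_{1:h-1},a_{1:h-2}$, which covers delayed sharing. Two cases have names.

- **Full sharing:** all agents receive the same signal, and $\chi_i(a)=a$.
- **No sharing:** each agent sees only her own signals and actions.

**Solution concepts.** A joint policy $\pi$ draws a seed $\omega$ independently of the environment and recommends the action $\pi_{i,h}(\omega,\tau_{i,h})$ to agent $i$. Her expected total reward is $v_i(\pi)$.

A *deviation* $d$ of agent $i$ chooses her actions from her history, her recommendations so far, and private coins. The other agents follow their recommendations. We write $d\diamond\pi$ for the resulting play.

**Definition 2.1.** A policy $\pi$ is an *$\epsilon$-CE* if $v_i(d\diamond\pi)\le v_i(\pi)+\epsilon$ for every agent $i$ and every deviation $d$ of that agent. It is an *$\epsilon$-CCE* if this holds for all deviations that ignore the recommendations.

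Every $\epsilon$-CE is an $\epsilon$-CCE. We prove upper bounds for CE and lower bounds for CCE.

**Learning with privileged information.** In each training episode the learner controls all agents and sees all states, signals and rewards. It must output a policy as above, which does not see states. For accuracy $\epsilon\in(0,1)$ and failure probability $\delta\in(0,1)$, let
$$N=2+\max\{n,S,A,O,H,1/\epsilon,\log(1/\delta)\}.$$
Running time counts arithmetic operations.

### 2.2 Measures of Uncertainty

A trajectory is *feasible* if it has positive probability under uniformly random joint actions. Let $\mathcal S(\tau_{i,h})$ be the set of states $s_h$ that occur with $\tau_{i,h}$ on some feasible trajectory. Under full sharing, this is the support of the common belief.

**Definition 2.2.** The *filter width* $k$ is the largest value of $|\mathcal S(\tau_{i,h})|$. The *ambiguity duration* $D$ is the largest number of consecutive steps with $|\mathcal S(\tau_{i,h})|\ge2$, over all agents and feasible trajectories.

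Always $k\le S$ and $D\le H$. The case $k=1$ is the *deterministic filter condition* of [1]. A Markov game with one of $k$ hidden contexts has width at most $k$. In a fully sharing game with posterior-deterministic dynamics [23], the width is at most the size of the support of $\mu_1$.

**Definition 2.3** (see [8])**.** A fully sharing game is *$\gamma$-observable* if $\|\mathbb O_h^\top(b-b')\|_1\ge\gamma\|b-b'\|_1$ for all $h$ and all state distributions $b,b'$.

## 3 Revisiting the Curse of Multi-Agency

Proofs for this section are in Appendix A. The bounds hold even if the learner knows the rewards and sensors and can sample any transition directly.

### 3.1 Observability and Sharing Do Not Suffice

**Theorem 3.1.** Let $m,q\ge2$ be integers and let $\eta\in(0,1/2)$. There is a family of fully sharing games with
$$n=m+1,\qquad H=m+2,\qquad S=O=mq^2,\qquad A=q,\qquad k=D=m$$
that has the following properties.

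1. The sensor reports the true state with probability at least $1-\eta$, and the games are $(1-2\eta)$-observable.
2. Let $\epsilon=\eta/(40m^2q)$. Any learner that outputs an $\epsilon$-CCE with probability at least $2/3$ on every game of the family needs more than $q^m/10$ episodes.

These games have $2q^m$ joint actions, so the bound is linear in that number.

The reason is as follows. In a Markov game, the current state makes the previous joint action irrelevant to all future payoffs. With slight noise, the posterior still depends on every coordinate of that joint action. Rewards can therefore make each agent repeat her previous action. The joint action becomes a memory that accumulates a long random string, and equilibrium play is spread over exponentially many joint actions.

**Remark 3.2.** The accuracy must shrink with $\eta$. Treating sensor readings as states turns an $\epsilon$-CE of the fully observed game into an $(\epsilon+2\eta H^2)$-CE. Indeed, under any deviation the noisy and noiseless plays coincide with probability at least $1-\eta H$.

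### 3.2 Without Sharing, Two States Suffice

**Theorem 3.3.** For every $m\ge2$ there are families of games with no sharing, $n=m+1$, $H=m+2$ and $A=O=2$, for which finding an $\epsilon$-CCE with probability at least $2/3$ requires:

- **(a)** more than $(3/2)^m/10$ episodes, with $S=2$ and $\epsilon=1/(120m)$;
- **(b)** more than $2^{m/6}/10$ episodes, with $S=4$ and the constant accuracy $\epsilon=640^{-2}$.

## 4 Provable Equilibrium Learning with Unilateral Belief Learning

This section treats fully sharing games. Proofs are in Appendix B. We need one standard routine (see [16, 17]).

**Lemma 4.1.** Given query access to an $n$-agent normal-form game with payoffs $u_i\in[0,H]$, a randomized algorithm outputs joint actions $a^1,\dots,a^T$, where
$$T=\mathcal O\big(H^2\zeta^{-2}(A\log A+\log(n/\delta'))\big).$$
With probability at least $1-\delta'$, for every agent $i$ and every map $\varphi$ of her actions to her actions,
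$$\frac1T\sum_{t}u_i(\varphi(a_i^t),a_{-i}^t)\le\frac1T\sum_tu_i(a^t)+\zeta. \tag{1}$$
The algorithm queries exactly the joint actions that differ from some $a^t$ in at most one coordinate. There are at most $B=TnA$ of them, and the running time is $\mathrm{poly}(B)$.

### 4.1 Learning the Filter on Demand

Add a step $0$ with one state $s_0$, one joint action and zero reward, leading to $s_1\sim\mu_1$. Let $P_h(\cdot\mid s,a)$ be the law of $(s_{h+1},o_{h+1})$ given $(s_h,a_h)=(s,a)$. Set
$$\zeta=\frac{\epsilon}{4H},\qquad\rho=\frac{\epsilon}{20nH^2},\qquad p=\frac{\epsilon}{6SH^2},\qquad R=\Big\lceil\frac{2S}{\rho}\Big\rceil.$$
The sample sizes $M,L$ and the confidence $\delta'$ are fixed in Appendix B.

**Known states.** The learner keeps sets $\mathcal K_h$ of known states. Each $s\in\mathcal K_h$ has a stored *roll-in policy* that reaches it.

To *sample* $(h,s,a)$, the learner repeatedly runs that policy and plays $a$ whenever $s_h=s$, until this has happened $M$ times. It records the rewards and, if $h<H$, the empirical law $\hat P_h(\cdot\mid s,a)$. This step uses privileged information.

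**Approximate filter.** A *node* $(h,b)$ is a distribution $b$ on $\mathcal K_h$ whose entries are multiples of $1/R$. The map $\mathrm{Round}$ lowers each entry of a distribution to a multiple of $1/R$ and gives the deficit to the first state of its support. It never enlarges the support, and its $\ell_1$ error is at most $2S/R\le\rho$.

For a node $(h,b)$ with $h<H$, a joint action $a$ and a signal $o$, define
$$w(s',o)=\mathbb 1[s'\in\mathcal K_{h+1}]\sum_sb(s)\hat P_h(s',o\mid s,a),\qquad\lambda(o)=\sum_{s'}w(s',o).$$
If $\lambda(o)>0$, the successor is $\Phi_h(b,a,o)=\mathrm{Round}\big(w(\cdot,o)/\lambda(o)\big)$.

**Belief-weighted critic.** Given values $V_{i,h+1}$ at the successors, let
$$Q_{i,h}(b,s,a)=r_{i,h}(s,a)+\mathbb E_{(s',o)\sim\hat P_h(\cdot\mid s,a)}
\begin{cases}V_{i,h+1}(\Phi_h(b,a,o)),&s'\in\mathcal K_{h+1},\\ H-h,&s'\notin\mathcal K_{h+1}.\end{cases}$$
The expectation is omitted when $h=H$. The stage game at $(h,b)$ has payoffs
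$$u_i(a)=\sum_sb(s)\,Q_{i,h}(b,s,a). \tag{2}$$

### 4.2 The Algorithm

**Procedure** $\mathrm{Solve}(h,b)$. If the node has already been solved, return its stored values. Otherwise run Lemma 4.1 on the game (2), answering a query $a$ as follows.

1. Sample $(h,s,a)$ for each $s\in\operatorname{supp}b$, unless it has already been sampled.
2. If $h<H$, call $\mathrm{Solve}(h+1,\Phi_h(b,a,o))$ for each $o$ with $\lambda(o)>0$.
3. Evaluate (2).

Store the list $a^1,\dots,a^T$, the successors computed, and the values $V_{i,h}(b)=\frac1T\sum_tu_i(a^t)$.

The stored data define a *controller*. It starts at $(0,e_{s_0})$, where $e_s$ is the point mass at $s$. At step $h$ it draws a fresh uniform seed $\omega_h\in[T]$ and recommends the entry $a^{\omega_h}$ of the current list. After seeing $(a_h,o_{h+1})$ it moves to the stored successor. If there is none, it recommends fixed default actions from then on.

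**Algorithm 1.**

1. Set $\mathcal K_0=\{s_0\}$ and $\mathcal K_h=\emptyset$ for $h\ge1$.
2. Discard all samples and solved nodes. Call $\mathrm{Solve}(0,e_{s_0})$ and let $\pi$ be the resulting controller.
3. Run $\pi$ for $L$ episodes. Suppose some $s\notin\mathcal K_h$ is visited at step $h$ at least $2pL$ times. Then add $s$ to $\mathcal K_h$, store a copy of $\pi$ as its roll-in policy, and go to step 2. Otherwise return $\pi$.

We call one pass through steps 2 and 3 a *round*. The algorithm does not need to know $k$ or $D$.

**Theorem 4.2.** In every fully sharing game, with probability at least $1-\delta$, Algorithm 1 returns an $\epsilon$-CE using
$$N^{\mathcal O(1+\min\{n,k,D\})}\ \text{episodes}\qquad\text{and}\qquad N^{\mathcal O(1+\min\{k,D\})}\ \text{time}.$$

**Corollary 4.3.** The exponent in the number of episodes is optimal up to a constant factor, even for CCE in observable games.

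*Proof.* Given $n\ge3$ and $k,D\ge2$, apply Theorem 3.1 with $m=\min\{n-1,k,D\}$, a large $q\ge n$ and $\eta=1/q$. Add agents with a single action until there are $n$. Then $N=\mathcal O(q^4)$, and so $q^m/10=N^{\Omega(m)}$. ∎

## 5 Extension to Private Observations

We now allow any information structure from Section 2.1 and assume $k=1$. The first step adapts the recursive form of decodability found in [1]. Proofs are in Appendix C.

**Lemma 5.1.** If $k=1$, there are functions $\psi_{i,h}$ such that $s_{h+1}=\psi_{i,h}(s_h,\chi_i(a_h),o_{i,h+1})$ on every feasible trajectory, for all $i$ and $0\le h<H$.

Let $\mathcal G^\circ$ be the fully sharing game with the same transitions and rewards as $\mathcal G$, in which the signal is the state. A learner with privileged information can interact with $\mathcal G^\circ$.

**Algorithm 2.**

1. Run Algorithm 1 on $\mathcal G^\circ$, storing the agents' true signals with each sample. Call the output $\pi$ the *expert*. All of its nodes are point masses.
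2. For each sample $(h,s,a,s',o)$ of the last round and each agent $j$, set $\hat\psi_{j,h}(s,\chi_j(a),o_j)=s'$. By Lemma 5.1 these entries never conflict.
3. Return the *distilled policy* $\tilde\pi$. Agent $j$ updates a state estimate $\hat s_{j,h}$ with $\hat\psi_j$, starting from $s_0$. She is recommended her coordinate of entry $\omega_h$ in the expert's list at $(h,e_{\hat s_{j,h}})$. After any failed lookup she is recommended a default action.

**Theorem 5.2.** If $k=1$, then with probability at least $1-\delta$, Algorithm 2 returns an $\epsilon$-CE using $\mathrm{poly}(n,S,A,O,H,1/\epsilon,\log(1/\delta))$ episodes and time.

The corresponding result in [1] is polynomial in the numbers of joint actions and joint observations. It also assumes that beliefs are strategy independent, which Theorem 5.2 does not require. By Theorem 3.3(a), the hypothesis $k=1$ cannot be relaxed to $k=2$.

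## 6 Concluding Remarks

Observability does not remove the dependence on joint actions. Under full sharing, the cost of many agents is governed by how many states remain possible and for how long. Without sharing, exact decodability gives polynomial complexity, while two possible states can already give exponential complexity.

Our exponents are tight only up to constant factors. Theorem 3.1 uses an inverse-polynomial accuracy, and we do not determine the complexity of fully sharing games when the permitted error is a constant fraction of $H$. We also leave open whether observability can replace privileged information in Theorem 4.2.

## Appendix A: Missing Details in Section 3

All three constructions have agents $0,1,\dots,m$ and horizon $H=m+2$, and they end in the same way.

Fix a finite set $X$ and a map $g$ from the actions of agents $1,\dots,m$ to $X$. For $f:X\to\{0,1\}$, the game $\mathcal G_f$ moves from step $m+1$ to a state *win* if $a_0=f(g(a_1,\dots,a_m))$, and to a state *lose* otherwise. Nothing else depends on $f$.

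Agent $0$ has actions $\{0,1\}$. She earns $\mathbb 1[a_0=0]$ at each step $h\le m$, and she earns $1$ at step $m+2$ if the state is *win*. All rewards not specified are zero.

**Lemma A.1.** Let $x\in X$ be a random variable generated by the environment before step $m+1$. Suppose its law is the same under all policies and its atoms have mass at most $1/\Lambda$. Let $\hat x$ be a function of $\tau_{0,m+1}$, and define
$$\mathcal E=\{g(a_{1,m+1},\dots,a_{m,m+1})=x=\hat x\}.$$
Suppose $\epsilon\le1/40$ and every $\epsilon$-CCE $\pi$ of every $\mathcal G_f$ satisfies $\mathbb P^\pi(\mathcal E)\ge39/40$. Then finding an $\epsilon$-CCE with probability at least $2/3$ on every $\mathcal G_f$ requires more than $\Lambda/10$ episodes.

*Proof.* Let $\pi$ be an $\epsilon$-CCE of $\mathcal G_f$. Let $\alpha$ be the probability under $\pi$ that agent $0$ plays $1$ at some step $h\le m$. Then
$$v_0(\pi)\le m-\alpha+\mathbb P^\pi(\text{win}).$$

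Consider the deviation that plays $0$ for $m$ steps and then plays $f(\hat x)$. Couple it with $\pi$ using the same seed and environment randomness. If $\pi$ also plays $0$ for $m$ steps, the two plays agree up to and including the other agents' actions at step $m+1$. If $\mathcal E$ holds as well, the deviation wins. Its value is therefore at least $m+39/40-\alpha$.

It follows that $\mathbb P^\pi(\text{win})\ge38/40$. Intersecting with $\mathcal E$ gives
$$\mathbb P^\pi\big(a_{0,m+1}=f(x)\big)\ge37/40>0.9. \tag{3}$$

Now draw $f$ uniformly, and let the learner use at most $\Lambda/10$ episodes or transition queries. Each reveals at most one value of $f$. Given the learner's transcript and coins, the unrevealed values are independent fair bits.

For a fixed output $\pi$, the law of $(x,a_{0,m+1})$ does not depend on $f$, and $f(x)$ has been revealed with probability at most $1/10$. So the left side of (3) has expectation at most $0.55$. Success with probability $2/3$ would make this expectation at least $0.6$, a contradiction. ∎

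**Proof of Theorem 3.1.**

*Construction.* States are triples $(j,v,c)\in[m]\times[q]\times[q]$, and agents $1,\dots,m$ have action set $[q]$. Let $c_1,\dots,c_{m+1}\in[q]$ and $J_2,\dots,J_{m+1}\in[m]$ be independent and uniform. Set
$$s_1=(1,1,c_1),\qquad s_h=(J_h,\ a_{J_h,h-1},\ c_h)\quad\text{for }2\le h\le m+1.$$
The final states are *win* $=(1,1,1)$ and *lose* $=(1,1,2)$.

The sensor reports $c$ exactly. With probability $1-\eta$ it also reports $(j,v)$, and otherwise it reports a uniform pair.

Agent $i\in[m]$ earns $\mathbb 1[a_i=c]$ at step $i$. At each step $h$ with $i<h\le m+1$, she earns $0$ if $j=i$ and $a_i\ne v$, and she earns $1$ otherwise.

Take $X=[q]^m$, let $g$ be the identity, and let $x=\hat x=(c_1,\dots,c_m)$. Thus $\Lambda=q^m$.

*Parameters.* The emission matrix is $(1-\eta)I+\eta C$ with $C$ stochastic. The triangle inequality gives $(1-2\eta)$-observability. The belief is a point mass at steps $1$ and $m+2$, and it has $m$ support points at the other steps. Hence $k=D=m$.

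*Equilibria.* By playing $c_i$ from step $i$ onward, agent $i$ collects all her available rewards, whatever the others do. So in an $\epsilon$-CCE,
$$\mathbb P(a_{i,i}\ne c_i)+\sum_{h=i+1}^{m+1}\mathbb P(J_h=i,\ a_{i,h}\ne a_{i,h-1})\le\epsilon. \tag{4}$$

Condition on the seed and the public history at step $h$. These determine $a_{i,h}$ and $a_{i,h-1}$. The posterior probability of $J_h=i$ is $\ell_i/\sum_j\ell_j$, where
$$\ell_j=(1-\eta)\,\mathbb 1[\text{the reported pair is }(j,a_{j,h-1})]+\frac{\eta}{mq}.$$
Since $\sum_j\ell_j\le1$, this posterior is at least $\eta/(mq)$.

If $a_{i,m+1}\ne c_i$, then agent $i$ either missed $c_i$ at step $i$ or changed her action later. By (4), this has probability at most $\epsilon mq/\eta$. A union bound over $i$ gives $\mathbb P(\mathcal E^c)\le\epsilon m^2q/\eta=1/40$, and Lemma A.1 applies. ∎

**Proof of Theorem 3.3.** All signals not specified are $0$.

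**(a)** Through step $m+1$, the state is a fixed uniform bit $\theta$. At step $i\le m$, agents $i$ and $0$ both see a bit $x_i$. Independently across steps, it equals $\theta$ with probability $2/3$. Agent $i$ earns $\mathbb 1[a_i=\theta]$ at step $m+1$.

Her action is a function of $(\omega,x_i)$, so her value is $\frac23-\frac13\mathbb P(a_{i,m+1}\ne x_i)$. Playing $x_i$ earns $2/3$. Thus an $\epsilon$-CCE has $\mathbb P(a_{i,m+1}\ne x_i)\le3\epsilon$.

Let $g$ be the identity and $\hat x=x=(x_1,\dots,x_m)$. Then $\mathbb P(\mathcal E^c)\le3m\epsilon=1/40$, and Lemma A.1 applies with $\Lambda=(3/2)^m$.

**(b)** Let $X\subseteq\{0,1\}^m$ be a maximal linear code of minimum distance at least $m/4$. By maximality, every vector is at distance less than $m/4$ from $X$. Hence $|X|\ge2^{m(1-h_2(1/4))}\ge2^{m/6}$, where $h_2$ is the binary entropy. Replace each identically zero coordinate with a copy of a nonzero one. Distances do not decrease, and each coordinate of a uniform codeword is now unbiased.

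The state is a pair $(\theta,y)$ of bits. The bit $\theta$ is uniform and fixed through step $m+1$. We set $y_1=0$ and $y_{i+1}=a_{i,i}$ for $i\in[m]$. Agent $0$ always sees $y$.

Let $\beta=1/640$. At step $1$ the sensor draws a uniform $x\in X$. Independently for each $i\in[m]$, it shows agent $i$ a bit $z_i$, which is $\theta$ with probability $\beta$ and $x_i$ otherwise. Agent $i$ earns $\mathbb 1[a_i=\theta]$ at steps $i$ and $m+1$.

Her actions are functions of $(\omega,z_i)$, and $\mathbb P(\theta=z_i\mid\omega,z_i)=(1+\beta)/2$. Comparing with the deviation that always plays $z_i$ gives
$$\mathbb P(a_{i,i}\ne z_i)+\mathbb P(a_{i,m+1}\ne z_i)\le\epsilon/\beta=\beta.$$

Also $\mathbb P(z_i\ne x_i)=\beta/2$. So the Hamming distances from $x$ to the two words $(a_{i,i})_i$ and $(a_{i,m+1})_i$ have expected sum at most $2\beta m$. By Markov's inequality, both distances are below $m/8$ except with probability $16\beta=1/40$.

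Let $g$ be nearest-codeword decoding and let $\hat x=g(y_2,\dots,y_{m+1})$. Lemma A.1 applies with $\Lambda=|X|$. ∎

## Appendix B: Missing Details in Section 4

**Proof of Lemma 4.1.** Blum and Mansour [17] give a polynomial-time online algorithm that produces distributions $\sigma^t$ on $A$ actions. For every sequence of payoff vectors $u^t\in[0,H]^A$ and every map $\varphi$,
$$\sum_{t=1}^T\mathbb E_{a\sim\sigma^t}\big[u^t(\varphi(a))-u^t(a)\big]=\mathcal O\big(H\sqrt{TA\log A}\big).$$

Run one copy per agent. In iteration $t$, sample the actions $a_i^t$ independently from these distributions, and give agent $i$ the payoff vector $u_i(\cdot,a^t_{-i})$.

Given the past and $a^t_{-i}$, the realized gain from $\varphi$ has mean equal to the $t$-th term above. Azuma's inequality and a union bound over at most $nA^A$ pairs $(i,\varphi)$ give (1). ∎

### B.1 Good Events

Each round but the last adds a known state, so there are at most $SH+1$ rounds.

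By the Markov property, sampling $(h,s,a)$ produces independent draws from $P_h(\cdot\mid s,a)$. We may therefore imagine that each round draws its samples in advance, for all triples with $s\in\mathcal K_h$. We also assign an independent random tape to each of the at most $(H+1)(R+1)^S$ possible nodes.

These data define the stage games and their outputs at all nodes, by backward induction. Each stage game is independent of its own tape. The algorithm evaluates only the part that it needs. Choose
$$M=\Theta\Big(\frac{SO+n\log A+\log(2nSH/\delta)}{\rho^2}\Big),\qquad L=\Theta\Big(\frac{\log(2SH/\delta)}{p^2}\Big),$$
$$\delta'=\frac{\delta}{4(SH+1)(H+1)(R+1)^S}.$$
Then $M$, $L$, $T$ and $B$ are all $\mathrm{poly}(N)$. With probability at least $1-3\delta/4$, the following hold in every round.

- **(E1)** For all $h<H$, $s\in\mathcal K_h$, $a$ and $j$, the marginals of $\hat P_h(\cdot\mid s,a)$ and $P_h(\cdot\mid s,a)$ on $(s',o_j)$ are within $\rho$ in $\ell_1$.
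- **(E2)** Inequality (1) holds at every node.
- **(E3)** All visit frequencies in step 3 are within $p$ of the true probabilities.

For (E1), Hoeffding's inequality over all subsets bounds each failure probability by $2^{SO}e^{-M\rho^2/2}$, and there are at most $nHSA^n$ marginals per round. Event (E2) follows from Lemma 4.1, and (E3) follows from Hoeffding's inequality.

By (E3), each roll-in policy reaches its state with probability at least $p$.

### B.2 Correctness

Let $\mathcal G^{\mathcal K}$ be the truncated game. It agrees with $\mathcal G$ until the first step $h$ with $s_h\notin\mathcal K_h$, which we call an *exit*. It then stops and pays every agent $H-h+1$. Write $v_i^{\mathcal K}$ for its values. For any play $\sigma$, with or without a deviation,
$$v_i(\sigma)\le v_i^{\mathcal K}(\sigma)\le v_i(\sigma)+H\,\mathbb P^\sigma(\text{exit}). \tag{5}$$

**Lemma B.1.** Under (E1) and (E2), the controller $\pi$ satisfies
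$$v_i^{\mathcal K}(d\diamond\pi)\le v_i^{\mathcal K}(\pi)+H\zeta+2H^2\rho$$
for every agent $i$ and every deviation $d$ of that agent.

*Proof.* We run $d\diamond\pi$ in an auxiliary process with the same rewards and stopping rule as $\mathcal G^{\mathcal K}$.

At node $(h,b)$, with hidden state $s$ and joint action $a$, the process draws $(s',o)\sim\hat P_h(\cdot\mid s,a)$. If $s'\in\mathcal K_{h+1}$, it then replaces $s'$ by a state $s''$. This state is drawn from the conditional law given $s'$ in a maximal coupling of $w(\cdot,o)/\lambda(o)$ and $\Phi_h(b,a,o)$. Write $\hat v_i$ for values in this process.

*Step 1: the nodes are exact beliefs.* Condition on the seeds, the coins of $d$, the public history, and no exit so far. We claim that the controller is at a solved node $(h,b)$ and that the hidden state has law $b$. This is clear for $h=0$.

Suppose the claim holds at step $h$. The conditioning determines the joint action $a$. It differs from an entry of the stored list in at most one coordinate, so it was queried and its successors were solved.

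The process continues with signal $o$ with probability $\lambda(o)$. In that case $s'$ has law $w(\cdot,o)/\lambda(o)$, and so $s''$ has law $\Phi_h(b,a,o)$. This proves the claim.

*Step 2: deviations in the auxiliary process.* By Step 1, we may replace each reward by its average under the current node. The expected reward plus the next value $V_{i,h+1}$, or plus the exit payment, is then exactly $u_i(a)$ from (2). Backward induction gives $\hat v_i(\pi)=V_{i,0}(e_{s_0})$.

For $h\ge1$, let $W_h$ be the expected reward of agent $i$ from step $h$ onward under $d\diamond\pi$. Here we condition on the public history, the earlier seeds and the coins of $d$. The seed $\omega_h$ is uniform under this conditioning, and $d$ acts on the current recommendation as a fixed map $\varphi$. By backward induction and (1),
$$W_h\le\frac1T\sum_tu_i(\varphi(a_i^t),a^t_{-i})+(H-h)\zeta\le V_{i,h}(b)+(H-h+1)\zeta.$$
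There is no choice at step $0$, so $\hat v_i(d\diamond\pi)\le\hat v_i(\pi)+H\zeta$.

*Step 3: comparison with $\mathcal G^{\mathcal K}$.* Run both processes with the same seeds and coins. While they agree, couple their draws of $(s',o)$ maximally. By (E1), each of the $H$ transitions separates them with probability at most $\rho/2$.

By Step 1 and the rounding error, each replacement has $s''\ne s'$ with probability at most $\rho/2$. The trajectories therefore agree with probability at least $1-H\rho$.

Total rewards lie in $[0,H]$, so $|v_i^{\mathcal K}-\hat v_i|\le H^2\rho$ for both $\pi$ and $d\diamond\pi$. Combining this with Step 2 proves the lemma. ∎

### B.3 Complexity

**Lemma B.2.** Almost surely, each round solves at most
$$(H+1)\min\big\{(S(R+1))^k,\ S(D+1)(BO)^D\big\}$$
nodes.

*Proof.* Consider a chain of recursive calls $b_0,\dots,b_h$, and let $\tau_t$ be the history formed by its actions and signals up to step $t$. We claim that $\tau_t$ is feasible and that $\operatorname{supp}b_t\subseteq\mathcal S(\tau_t)$.

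Rounding does not enlarge supports, and every sample has positive true probability. So each $s'\in\operatorname{supp}b_{t+1}$ has some $s\in\operatorname{supp}b_t$ with $P_t(s',o_{t+1}\mid s,a_t)>0$. The claim follows by induction.

Every solved node therefore has at most $k$ support points. This gives the first bound.

By the definition of $D$, some $b_t$ with $\max\{0,h-D\}\le t\le h$ is a point mass. There are at most $(H+1)S$ point-mass nodes, and each node calls at most $BO$ others. This gives the second bound. ∎

**Proof of Theorem 4.2.** Assume (E1)–(E3). In the last round, each unknown pair $(h,s)$ has probability at most $3p$ under $\pi$. Hence $\mathbb P^\pi(\text{exit})\le3pSH$. By (5) and Lemma B.1,
$$v_i(d\diamond\pi)-v_i(\pi)\le H\zeta+2H^2\rho+3pSH^2\le\epsilon.$$

Lemma B.2 bounds the number of solved nodes by $N^{\mathcal O(1+\min\{k,D\})}$. Each node samples at most $BS$ triples. Separately, a round samples each of the at most $(H+1)SA^n$ triples at most once. So the total number of sampled triples is at most a fixed number $Z=N^{\mathcal O(1+\min\{n,k,D\})}$.

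Each sampling episode succeeds with conditional probability at least $p$. By a Chernoff bound, $\mathcal O((MZ+\log(4/\delta))/p)$ such episodes suffice, except with probability $\delta/4$. Step 3 adds at most $(SH+1)L$ episodes.

The work per node and per episode is $\mathrm{poly}(N)$, which gives the time bound. ∎

## Appendix C: Missing Details in Section 5

**Proof of Lemma 5.1.** Fix a feasible trajectory up to and including $(s_h,o_h)$. Consider two extensions $(a,s',o)$ and $(\bar a,\bar s',\bar o)$ of positive probability, with $\chi_i(a)=\chi_i(\bar a)$ and $o_i=\bar o_i$. They produce the same history $\tau_{i,h+1}$. Since $k=1$, we have $s'=\bar s'$.

The set of possible extensions depends only on $s_h$, so this defines $\psi_{i,h}$. ∎

**Proof of Theorem 5.2.** The game $\mathcal G^\circ$ has width one, so Theorem 4.2 gives the complexity. Our choice of $M$ also gives (E1) for the agents' true signals, which implies (E1) for $\mathcal G^\circ$. Assume (E1)–(E3) and consider the last round.

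Let $d$ be a deviation of agent $i$ in $\mathcal G$. It is also a deviation against the expert in $\mathcal G^\circ$. Indeed, there she sees all states and actions, and she can generate the signals with her own coins. So Lemma B.1 applies to $d\diamond\pi$.

Run $d\diamond\tilde\pi$ and $d\diamond\pi$ in the truncated game with the same randomness. Say that a *miss* occurs at step $h$ if, for some agent $j$, the pair $(s_{h+1},o_{j,h+1})$ is absent from the samples of $(h,s_h,a_h)$.

We claim that until a miss or an exit, all estimates equal the true state, the expert is at the solved node $(h,e_{s_h})$, and the two plays agree.

Suppose this holds at step $h$. Then $a_h$ differs from a listed joint action in at most one coordinate, so $(h,s_h,a_h)$ was sampled. If there is no miss, each agent's table contains the entry she needs, and it is correct by Lemma 5.1. Moreover, $s_{h+1}$ has positive empirical probability. So if there is no exit, its node was solved. This proves the claim.

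By (E1), a first miss occurs at any given step with probability at most $n\rho$. Therefore
$$\big|v_i^{\mathcal K}(d\diamond\tilde\pi)-v_i^{\mathcal K}(d\diamond\pi)\big|\le nH^2\rho.$$
The same bound holds without a deviation, and $\mathbb P^{\tilde\pi}(\text{exit})\le3pSH+nH\rho$. Combining these bounds with (5) and Lemma B.1,
$$v_i(d\diamond\tilde\pi)-v_i(\tilde\pi)\le H\zeta+(2+3n)H^2\rho+3pSH^2\le\frac\epsilon4+\frac\epsilon4+\frac\epsilon2=\epsilon.\qquad∎$$
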